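# Steering Individual Probability Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

A contestable model lets anyone name a group on which its average forecast is wrong, and it responds by shifting its forecasts on that group. Every such correction improves accuracy. We ask what a long sequence of corrections, chosen by an interested party, can do to the forecast for one person. If the groups are unrestricted, then under mild assumptions the model can be steered to any model that is at least as accurate. If the groups come from a list of $k$, we prove that the total revision of every individual's forecast is at most $2^{2^{O(k\log k)}}$ times the largest initial error. This holds for every distribution, every order and every number of corrections, and it covers individuals of probability zero. Doubly exponential growth is necessary. With only $O(\log\log(1/\epsilon))$ groups, a model that is within $\epsilon$ of the truth for everyone can be made to swing one person's forecast between $0.1$ and $0.9$ a total of $\Omega(1/\epsilon)$ times.

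## 1 Introduction

Suppose an insurer publishes a mortality model and invites objections. One critic shows that the model underestimates the risk of smokers, so the insurer raises every smoker's forecast by the measured gap. Another shows that it now overestimates the risk of retirees, so their forecasts are lowered. Some retirees smoke, so the first critic may soon be back.

Roth, Tolbert and Weinstein (2022) formalize this arrangement as a *contestable model*, and call each correction a *patch*. They use patches to prove that two forecasters with common data can be brought to agree about almost everyone. Their analysis rests on the fact that every patch lowers the Brier score. They also note what such an analysis leaves out: a particular person, whom they call Kasey, may be among the exceptions to a guarantee about almost everyone.

Kasey has a further reason for concern, because the corrections change his forecast too. He is moved whenever one of his groups is patched, by an amount that depends mostly on other people. If his features have probability $\mu$, the Brier score only prevents his error from exceeding $1/\sqrt{\mu}$ times the initial root mean squared error. With rich features this says nothing. Can someone who raises only correct objections move Kasey's forecast as far, and as often, as they like?

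### 1.1 Our Results

In Section 3 we show that when any group may be named, accuracy is the only constraint. If groups may depend on an irrelevant lottery number, an unbiased model can be patched arbitrarily close to any model whose Brier score is no larger.

Our main result concerns a fixed list of groups. Let $f^*$ denote the true probabilities and $f_0,f_1,\dots$ the successive models. Define

$$\Lambda(k)=\sup\ \frac{\sum_t|f_t(x)-f_{t-1}(x)|}{\|f_0-f^*\|_\infty}.$$

The supremum is over all distributions, lists of $k$ groups, initial models, sequences of patches and individuals $x$. To our knowledge, it was not previously known to be finite. In Sections 4 and 5 we prove

$$2^{2^{k/5-O(1)}}\ \le\ \Lambda(k)\ \le\ 2^{2^{O(k\log k)}}.$$

The upper bound also gives a new termination guarantee: at most $O_k(1/\epsilon)$ patches can have size $\epsilon$ or more. The Brier score argument gives $O(1/(\alpha\epsilon^2))$, and needs every group to have mass at least $\alpha$.

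### 1.2 Discussion

**Why is an individual guarantee possible?** Patches are orthogonal projections, but that alone is not enough. Take two points with masses proportional to $(1,\eta^2)$ and errors $(\eta,0)$. One least squares correction along the fractional "group" $(\eta,1)$ moves the second point by $1/2$. So with fractional membership, even $\Lambda(1)$ would be infinite. Our proof uses the fact that indicator functions take integer values.

**Would the attack work in practice?** The lower bound is a worst case statement. It uses extremely uneven masses, and detecting its gaps would take an enormous sample. It shows that a guarantee depending only on the number of groups must be doubly exponential.

**Can another update rule do better?** Yes. Suppose that after each objection the model is refit by least squares on all groups accepted so far. It then changes at most $k$ times, and the weighted least squares bounds cited below limit each change to $k^{O(k)}\|f_0-f^*\|_\infty$. The second exponential in $\Lambda(k)$ comes from allowing a new correction to undo old ones.

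### 1.3 Additional Related Work

Patches come from multicalibration and multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2019), and Globus-Harris et al. (2022) let outside parties propose corrections. Du et al. (2024) and Behzad et al. (2025) extend reconciliation and evaluate it. Closest in motivation is Chou et al. (2026). They reverse individual predictions by editing or selecting among nearly equally accurate models, and find experimentally that reconciliation favors an adversarially chosen rival more often than a random one. Our adversary cannot edit or select the model, and can only point out real errors.

Two lines of work are closest mathematically. Dikin (1974), Stewart (1989), Todd (1990) and Ben-Tal and Teboulle (1990) show that a *single* weighted least squares projection is bounded uniformly over the weights. Meshulam (1996) shows that unrestricted products of projections onto finitely many affine subspaces have bounded orbits. Güntürk and Thao (2019) bound the length of the orbits for linear subspaces, with a constant that depends on the angles between them, and so here on the distribution. Theorem 4.1 is uniform over the weights and the sequence at once. Cutting a sequence into minimal blocks, as we do, is a standard device in the second line of work.

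Kirchheim, Kopecká and Müller (2009, 2011) give angle-free bounds on the Euclidean diameter of an orbit. These do not bound its length, and they lose a factor $1/\sqrt\mu$ when applied to one individual.

Our lower bound borrows an idea from Paszkiewicz (2012), Kopecká and Müller (2014) and Kopecká and Paszkiewicz (2017): a few subspaces at widely separated scales can simulate a slow rotation through many lines. To do this with few indicator functions, we combine Fourier–Motzkin elimination with arithmetic gadgets in the style of von Staudt.

## 2 Basic Settings and Definitions

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, with $\mathcal X$ discrete. Write $f^*(x)=\Pr[y=1\mid x]$ and $B(f)=\mathbb E[(f(x)-y)^2]$. The norm $\|f-f^*\|_\infty$ is taken over points of positive probability. A *group* is a function $g:\mathcal X\to\{0,1\}$ with mass $\mu(g)=\Pr[g(x)=1]>0$.

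**Definition 2.1.** A *patch* on $g$ with factor $\rho\in[1/2,3/2]$ replaces $f$ by $f+\Delta g$, where
$$\Delta=\rho\,\mathbb E[y-f(x)\mid g(x)=1].$$
It is *exact* if $\rho=1$.

As in Roth et al. (2022), patches are not clipped. Both of our constructions keep all forecasts in $[0,1]$. We allow inexact patches in order to cover their contestable model: the proof of their Theorem 5.1 shows that, with high probability, all of its updates have factors in $[1/2,3/2]$.

Now fix $k$ groups. A *cell* is a maximal set of points with the same memberships. We keep only the cells of positive mass, of which there are $n\le2^k$. For vectors indexed by cells, let
$$\langle u,v\rangle=\sum_a\mu_a u(a)v(a),\qquad \|u\|^2=\langle u,u\rangle,$$
where $\mu_a$ is the mass of cell $a$. Adjoints, traces and unmarked norms refer to this inner product. The *residual* of $f$ is $z(a)=\mathbb E[y-f(x)\mid x\in a]$. A patch acts on it as the self-adjoint contraction
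$$z\mapsto z-\Delta g,\qquad \Delta=\rho\,\langle g,z\rangle/\|g\|^2 .$$

**Definition 2.2.** A *word* $W$ is a finite sequence of pairs $(g,\rho)$, called *letters*. We also write $W$ for the resulting linear map on residuals, so the reversed word acts as $W^*$. The *length* and *gain* of $W$ from residual $z$ are
$$\ell_W(z)=\sum_t|\Delta_t|,\qquad Q_W(z)=\|z\|^2-\|Wz\|^2 .$$
We write $\lambda_j(W)$ for the $j$-th largest eigenvalue of $Q_W$, and set it to zero for $j>n$.

The length is a seminorm in $z$. It bounds the total revision of every individual's forecast, including individuals outside the support of $\mathcal D$. The gain is the decrease in Brier score. It lies between $0$ and $\|z\|^2$, and it vanishes on $\mathcal H^\perp$, where $\mathcal H$ is the span of the groups. Hence $\operatorname{tr}Q_W\le k$ and $\lambda_{k+1}(W)=0$.

## 3 Unrestricted Contestation

In this section only, each individual also carries a lottery number that is uniform on $[0,1]$ and independent of $(x,y)$. Groups may depend on it. The idea is to move people toward the target in staggered cohorts, so that those whose forecasts are improving offset those whose forecasts are getting worse.

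**Theorem 3.1.** *Let $f:\mathcal X\to(0,1)$ satisfy $\mathbb E[f(x)]=\mathbb E[y]$, and let $h:\mathcal X\to[0,1]$ satisfy $B(h)\le B(f)$. For every $\eta>0$, some finite sequence of exact patches takes $f$ to a model that is within $\eta$ of $h$ on a set of mass at least $1-\eta$. All forecasts along the way lie in $[0,1]$.*

*Proof.* Assume $h\ne f$ with positive probability. Then $r=f^*-f$ is nonzero and has mean zero, so there are points $x^\pm$ of positive mass with $r(x^+)>0>r(x^-)$. Move $h$ toward $f$ by a fraction $\eta/2$. By strict convexity, we now have $G=B(f)-B(h)>0$.

Take a small $\delta<\eta/2$ with $1/\delta$ an integer. Round $h-f$ toward zero to $\delta\nu$ with $\nu$ integer valued, and put $h'=f+\delta\nu$. Use the lottery number to set aside a reserve of mass $\eta/2$, and to split everyone else into $T$ cohorts of equal mass $w$.

Each of $T$ rounds consists of an up patch followed by a down patch. A member of cohort $s$ joins the up groups (if $\nu>0$) or the down groups (if $\nu<0$) of rounds $s,\dots,s+|\nu|-1$. We pad the groups from the reserve so that the exact shifts are $+\delta$ and $-\delta$. For this, the residuals *after* each shift must integrate to zero over its group.

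From round $1/\delta$ onward, the cohorts contribute $wU$ and $wD$ to the two integrals, where
$$U=\mathbb E\Big[1_{\nu>0}\sum_{i=1}^{\nu}(r-i\delta)\Big],\qquad D=\mathbb E\Big[1_{\nu<0}\sum_{i=1}^{|\nu|}(r+i\delta)\Big].$$
We have $|U|,|D|\le1/\delta$, and for small $\delta$,
$$2\delta(U-D)=B(f)-B(h')-\delta^2\,\mathbb E|\nu|\ \ge\ G-3\delta\ \ge\ G/2 .$$

Add to every group one fixed set of reserve copies of $x^\pm$, with mass $w(U-D)/\delta$ and residual integral $-wD$. Such a mixture exists for small $\delta$, since its mean residual is at most $4\delta/G$ in absolute value. This set moves up and back down in each round. It contributes $-wU$ to the first integral and $-wD$ to the second, as required.

In the rounds before $1/\delta$, each integral is off by at most $w/\delta$. We cancel this with fresh reserve copies of $x^+$ or $x^-$, each used once. For fixed $\delta$ the total reserve used is $O(w)$, so the reserve suffices when $T$ is large.

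All but the last $1/\delta$ cohorts finish at $h'$. Cohort forecasts stay between $f$ and $h$, and the reserve forecasts that move stay within $\delta$ of $f(x^\pm)\in(0,1)$. ∎

**Remark 3.1.** Patches never raise the Brier score, so the condition $B(h)\le B(f)$ is also necessary.

## 4 A Guarantee for Every Individual

Alternating between two nearly equal groups slowly corrects the model along their difference. Alternating between two such procedures corrects it along a difference of differences, and so on. We show that every word behaves like a weighted combination of corrections along integer vectors of bounded size.

For $L\ge2$, let $\mathcal U_L$ be the set of nonzero integer valued $u\in\mathcal H$ with $\|u\|_\infty\le L$. It contains the groups. It has at most $(2L+1)^k$ elements, because vectors in $\mathcal H$ are determined by their values on some set of at most $k$ cells.

A *weighting* $c$ assigns numbers $c_u\ge0$ to these vectors. Define
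$$p_c(z)=\sum_u c_u|\langle u,z\rangle|,\qquad q_c(z)=\sum_u c_u\langle u,z\rangle^2,\qquad \operatorname{tr}c=\sum_u c_u\|u\|^2 .$$
An integer $m$ satisfies $|m|\le m^2$. This fact and Cauchy–Schwarz give, respectively,
$$p_c(z)\le(\operatorname{tr}c)\,\|z\|_\infty,\qquad q_c(z)\le(\operatorname{tr}c)\,\|z\|^2. \tag{1}$$

**Definition 4.1.** A word $W$ is *$L$-controlled* if some weighting $c$ on $\mathcal U_L$ satisfies
$$q_c\le Q_W\qquad\text{and}\qquad \ell_W,\ \ell_{W^*}\le L\,p_c .$$

A single letter is $2$-controlled, with weight $3/(4\mu(g))$ on $g$. For an $L$-controlled word we have $\operatorname{tr}c\le\operatorname{tr}Q_W\le k$, so (1) gives
$$\ell_W(z),\ \ell_{W^*}(z)\le kL\|z\|_\infty. \tag{2}$$
It therefore suffices to show that every word is controlled.

Call a number *moderate* if it is at most $L^{(2k)^C}$ for an absolute constant $C$. Write $X\lesssim Y$ if $X\le KY$ for a moderate $K$. The constant $C$ increases a bounded number of times in each proof. The numbers $2^{k^2}$, $k!L^k$ and $|\mathcal U_L|$ are moderate, and so is a moderate number raised to a power polynomial in $k$. In particular, the next two lemmas can be applied with a moderate number in place of $L$.

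**Lemma 4.1.** *If $c$ is a weighting on $\mathcal U_L$ and $\ell_W,\ell_{W^*}\le Lp_c$, then*
$$Q_W(z)\lesssim q_c(z)\qquad\text{and}\qquad\|z-Wz\|^2,\ \|z-W^*z\|^2\lesssim(\operatorname{tr}c)\,q_c(z).$$

*Proof.* Scan $\mathcal U_L$ in order of nonincreasing weight, and greedily select a basis $u_1,\dots,u_d$ of $\mathcal H$. Let $c_1,\dots,c_d$ be its weights, and let $w_1,\dots,w_d\in\mathcal H$ be the dual basis.

For $u\in\mathcal U_L$, the number $\langle u,w_a\rangle$ is the coefficient of $u_a$ in $u$. By Cramer's rule its absolute value is at most $k!L^k$. By the greedy choice it is zero when $c_u>c_a$. Hence $p_c(w_a)\lesssim c_a$.

Since $z-Wz=\sum_t\Delta_tg_t$, where $g_t$ is the $t$-th group of $W$,
$$|\langle w_b,(I-W)w_a\rangle|\le\ell_W(w_a)\max_g|\langle w_b,g\rangle|\lesssim c_a .$$
The same argument for $W^*$ bounds this quantity by a moderate multiple of $c_b$. So it is $\lesssim\sqrt{c_ac_b}$. The map $I-W$ vanishes on $\mathcal H^\perp$ and has range in $\mathcal H$. Expanding in the dual basis therefore gives
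$$|\langle v,(I-W)z\rangle|\lesssim\sqrt{q_c(v)\,q_c(z)}\quad\text{for all }v,z.$$
The claims follow from $Q_W(z)\le2\langle z,(I-W)z\rangle$ and from (1). ∎

**Lemma 4.2.** *The concatenation of two $L$-controlled words is $L'$-controlled for a moderate $L'$.*

*Proof.* Let $W=W_2W_1$, with weightings $c_1,c_2$ and $c=c_1+c_2$. By (1),
$$p_{c_2}(W_1z)\le p_{c_2}(z)+k\,\ell_{W_1}(z).$$
So $\ell_W\lesssim p_c$, and likewise $\ell_{W^*}\lesssim p_c$. By Lemma 4.1,
$$q_{c_2}(z)\le2q_{c_2}(W_1z)+2\|z-W_1z\|^2\lesssim Q_{W_2}(W_1z)+Q_{W_1}(z)=Q_W(z).$$
Thus $q_c\lesssim Q_W$. Divide $c$ by a moderate number. ∎

The next lemma converts decay in the weighted norm into decay in the maximum norm, at a cost that does not depend on the masses. Its proof is in Appendix A.

**Lemma 4.3.** *Let $K\ge2$, and let $A_1,A_2,\dots$ be matrices acting on vectors indexed by $j$ cells, with entries at most $K$ in absolute value. Suppose that $\|A_t\cdots A_{s+1}\|\le K(1-1/K)^{t-s}$ for all $s\le t$. Then*
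$$\|A_t\cdots A_{s+1}\|_{\infty\to\infty}\le(jK)^{O(j)}\big(1-\tfrac1{2K}\big)^{t-s}.$$

We now induct on the number of directions in which a word makes substantial progress.

**Lemma 4.4.** *Let $1\le j\le k$, and suppose every word with $\lambda_j\le1/L$ is $L$-controlled. Then for some moderate $L'\ge2$, every word with $\lambda_{j+1}\le1/L'$ is $L'$-controlled.*

*Proof.* Let $\lambda_{j+1}(W)\le\theta$, where $1/\theta$ is a sufficiently large moderate number. No implied factor below depends on $\theta$.

Repeatedly remove from $W$ the shortest prefix with $\lambda_j>1/L$. This produces blocks $E_1,\dots,E_m$ and an $L$-controlled remainder. Dropping the remainder does not increase $Q_W$. So by Lemma 4.2 we may assume that $W=E_m\cdots E_1$ with $m\ge1$.

Each block is an $L$-controlled word followed by one letter, so it is controlled with a moderate constant. Write $c_i,p_i,q_i$ for its weighting and the associated functions, and $Q_i$ for its gain. Given $z$, put
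$$z_0=z,\qquad z_i=E_iz_{i-1},\qquad e_i(z)=Q_i(z_{i-1}).$$
Then $\sum_ie_i=Q_W$.

*Step 1: each block contracts a subspace spanned by $j$ integer vectors.* By Lemma 4.1, the $j$-th eigenvalue of $q_i$ is $\gtrsim1$. For a subspace $V$ of dimension less than $j$, the trace of $q_i$ on $V^\perp$ is at least this eigenvalue, and it equals $\sum_uc_{i,u}\operatorname{dist}(u,V)^2$. The number of terms is moderate, so one term is $\gtrsim1$.

Choose $j$ vectors successively in this way, each time taking $V$ to be the span of those already chosen. Let $V_i$ be their span and $P_i$ the orthogonal projection onto it. The corresponding $j$ terms of $q_i$ form a quadratic form with eigenvalues at most $1$ and determinant $\gtrsim1$ on $V_i$. Hence $\|P_iz\|^2\lesssim q_i(z)\le Q_i(z)$. Together with Lemma 4.1, this gives
$$\|P_iz_{i-1}\|^2+\|z_i-z_{i-1}\|^2+\|P_iz_i\|^2\lesssim e_i(z),\qquad \|P_iE_iP_i\|\le1-\gamma, \tag{3}$$
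where $1/\gamma$ is moderate.

*Step 2: these subspaces hardly move.* We claim that
$$\sum_i\sum_uc_{i,u}\operatorname{dist}(u,V_i)^2+\sum_{i<m}\|P_{i+1}-P_i\|^2\lesssim\theta. \tag{4}$$
Let $Z$ be a subspace of codimension $j$ on which $Q_W(z)\le\theta\|z\|^2$. Let $\bar e_i$ be the trace of $e_i$ on $Z$, so that $\sum_i\bar e_i\le2^k\theta$.

For $z\in Z$, put $s=(I-P_i)z_{i-1}$. We have $\|z_{i-1}\|^2\ge(1-\theta)\|z\|^2$, so (3) gives $\|s\|\ge\|z\|/2$. By counting dimensions, $z\mapsto s$ maps $Z$ onto $V_i^\perp$. For a unit vector $s\in V_i^\perp$ and its preimage $z$, (3) then gives
$$q_i(s)\le2q_i(z_{i-1})+2\|P_iz_{i-1}\|^2\lesssim\bar e_i,$$
$$\|P_{i+1}s\|^2\le\big(\|P_{i+1}z_i\|+\|z_i-z_{i-1}\|+\|P_iz_{i-1}\|\big)^2\lesssim\bar e_i+\bar e_{i+1}.$$
The first line bounds the trace of $q_i$ on $V_i^\perp$. The second bounds $\|P_{i+1}(I-P_i)\|$, which equals $\|P_{i+1}-P_i\|$ because the ranks are equal. Summing over $i$ proves (4).

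The number of possible subspaces $V_i$ is moderate. Erasing loops from the sequence $V_1,\dots,V_i$ therefore leaves a moderate number of steps, each of size $\lesssim\sqrt\theta$. This gives the first bound below. The second follows from Lemma 4.1 and $q_i(s)\lesssim\theta$:
$$\|P_i-P_1\|\lesssim\sqrt\theta,\qquad \|(I-E_i)(I-P_i)\|,\ \|(I-E_i^*)(I-P_i)\|\lesssim\sqrt\theta. \tag{5}$$

*Step 3: a weighting for $W$.* Write an orthonormal basis of $V_1$ in terms of the orthonormal vectors $1_a/\sqrt{\mu_a}$. By Cauchy–Binet, some set $J$ of $j$ cells has squared minor at least $2^{-k^2}$. All singular values of that submatrix are at most $1$, so $\|v\|\lesssim\|v1_J\|$ for $v\in V_1$. By (5), the same holds for $v$ in every $V_i$.

So for each $a\in J$ there is a unique $b_{i,a}\in V_i$ that equals $1$ at $a$ and $0$ on the rest of $J$. It satisfies $\|b_{i,a}\|^2\lesssim\mu_a$. By Cramer's rule it is rational, with moderate numerators and a moderate common denominator. Define
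$$R_iz=\sum_{a\in J}\frac{\langle b_{i,a},z\rangle}{\mu_a}\,1_a,\qquad\text{so that}\qquad R_i^*u=\sum_{a\in J}u(a)\,b_{i,a}.$$
Then $R_i^*$ is a projection onto $V_i$, and $R_i$ is the projection onto $\mathbb R^J$ with kernel $V_i^\perp$. In particular $R_iP_i=R_i$ and $P_iR_i=P_i$. We have $\|R_i\|\lesssim1$. Applying (1) to an integer multiple of $b_{i,a}$ also gives $\|R_i\|_{\infty\to\infty}\lesssim1$.

To put weight $\omega$ on a rational vector $v$ with denominator $D$ will mean putting weight $\omega/D$ on $Dv$. This contributes $\omega|\langle v,z\rangle|$ to $p$ and $D\omega\langle v,z\rangle^2$ to $q$. Zero vectors are ignored. We define three kinds of weighting, all supported on integer vectors in $\mathcal H$ of moderate size:

- $\alpha_i$ puts weight $c_{i,u}$ on $u-R_i^*u$, for each $u$;
- $\beta_i$, for $i<m$, puts weight $1/\mu_a$ on $b_{i+1,a}-b_{i,a}$, for each $a\in J$;
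- $\varphi$ puts weight $1/\mu_a$ on $b_{1,a}$, for each $a\in J$.

Let $\sigma=\sum_i\alpha_i+\sum_i\beta_i$ and $c=\varphi+\sigma$. Observe that $\|u-R_i^*u\|\lesssim\operatorname{dist}(u,V_i)$ and $b_{i+1,a}-b_{i,a}=(I-R_i^*)b_{i+1,a}$. So (4) gives
$$\operatorname{tr}\sigma\lesssim\theta,\qquad\operatorname{tr}c\lesssim1. \tag{6}$$

*Step 4: the length bound.* Split $z_{i-1}=\phi_i+s_i$, where $\phi_i=R_iz_{i-1}$. Then $p_i(s_i)=p_{\alpha_i}(z_{i-1})$, so
$$\ell_{E_i}(s_i)\lesssim p_{\alpha_i}(z_{i-1}),\qquad \ell_{E_i}(z_{i-1})\lesssim\|\phi_i\|_\infty+p_{\alpha_i}(z_{i-1}). \tag{7}$$
Let $A_i$ be the restriction of $R_iE_i$ to $\mathbb R^J$. Its entries are moderate by (2). Since $R_is_i=0$,
$$\phi_{i+1}=A_i\phi_i+R_i(E_i-I)s_i+(R_{i+1}-R_i)z_i. \tag{8}$$
The last two terms have maximum norm $\lesssim p_{\alpha_i}(z_{i-1})+p_{\beta_i}(z_i)$.

On $\mathbb R^J$, consider the norm $|\phi|=\|P_1\phi\|$. Since $\phi=R_1P_1\phi$, we have $|\phi|\le\|\phi\|\lesssim|\phi|$. By (3),
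$$\|P_iA_i\phi\|=\|P_iE_i\phi\|\le(1-\gamma)\|P_i\phi\|+\|(E_i-I)(I-P_i)\phi\|.$$
By (5), the last term is $\lesssim\sqrt\theta\,|\phi|$, and so is the cost of replacing $P_i$ by $P_1$ on both sides. Hence $|A_i\phi|\le(1-\gamma/2)|\phi|$, and Lemma 4.3 applies with a moderate $K$.

Unroll (8), sum the geometric series from Lemma 4.3, and use (7). We get
$$\begin{aligned}\ell_W(z)&\lesssim\|R_1z\|_\infty+\sum_ip_{\alpha_i}(z_{i-1})+\sum_ip_{\beta_i}(z_i)\\&\le p_c(z)+(\operatorname{tr}\sigma)\,\ell_W(z).\end{aligned}$$
The second line uses (1) and $\|z_i-z\|_\infty\le\ell_W(z)$. By (6), the last term can be absorbed into the left side. So $\ell_W\lesssim p_c$, and the same bound holds for every prefix $E_i\cdots E_1$.

The argument also applies to the reverse of each such prefix. The facts used about a block were its length bound, the operator bound in (3), and (5), and these all hold for its reverse. The initial term becomes $\|R_iz\|_\infty$, which is at most $\|R_1z\|_\infty+\sum_lp_{\beta_l}(z)\le p_c(z)$.

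*Step 5: the gain bound.* By Step 4, (6) and Lemma 4.1, we have $\|z_i-z\|^2\lesssim q_c(z)$ for every $i$. By (3) and $\|R_iv\|\lesssim\|P_iv\|$,
$$\begin{aligned}q_\varphi(z)&\lesssim\|R_1z\|^2\lesssim e_1(z),\\ q_{\alpha_i}(z_{i-1})&\lesssim q_i(z_{i-1}-R_iz_{i-1})\lesssim e_i(z),\\ q_{\beta_i}(z_i)&\lesssim\|(R_{i+1}-R_i)z_i\|^2\lesssim e_i(z)+e_{i+1}(z).\end{aligned}$$
Sum these, and use (1) to move each argument back to $z$:
$$q_c(z)\lesssim Q_W(z)+(\operatorname{tr}\sigma)\max_i\|z_i-z\|^2\lesssim Q_W(z)+\theta\,q_c(z).$$
Absorbing the last term gives $q_c\lesssim Q_W$. Dividing $c$ by a moderate number shows that $W$ is $L'$-controlled for a moderate $L'$, which we take to be at least $1/\theta$. ∎

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For every distribution, every list of $k$ groups, every initial model $f_0$, every finite or infinite sequence of patches on those groups, and every $x\in\mathcal X$,*
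$$\sum_t|f_t(x)-f_{t-1}(x)|\ \le\ \sum_t|\Delta_t|\ \le\ 2^{(2k)^{Ck}}\,\|f_0-f^*\|_\infty .$$

*Proof.* A nonempty word has $\lambda_1\ge3/4$. So the only word with $\lambda_1\le1/2$ is the empty word, which is $2$-controlled. Start from $L=2$ and apply Lemma 4.4 for $j=1,\dots,k$. Each application raises $L$ to a power $(2k)^{O(1)}$. Every word has $\lambda_{k+1}=0$, so every word is $2^{(2k)^{O(k)}}$-controlled. Now apply (2) to each finite prefix, noting that $\|z\|_\infty\le\|f_0-f^*\|_\infty$. ∎

**Remark 4.1.** The groups and factors may be chosen adaptively. We may also take $\mathcal D$ to be an empirical distribution, and bound the initial error by $1$. The theorem then limits the revisions of people outside the sample, with no assumption on the sample size.

**Corollary 4.1.** *Start from any $f_0:\mathcal X\to[0,1]$ and patch on $k$ groups in any order. The models converge uniformly on $\mathcal X$, and at most $2^{(2k)^{Ck}}/\epsilon$ patches have $|\Delta_t|\ge\epsilon$.*

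The order $1/\epsilon$ is attained with two groups. Take cells of masses $(1-4\epsilon,4\epsilon)$ and residual $(0,1/2)$. Alternate exact patches on the whole population and on the first cell. Each pair multiplies the second residual by $1-4\epsilon$, and both shifts have size at least $\epsilon$ until that residual falls below $1/4$.

## 5 A Doubly Exponential Lower Bound

We now show that a few groups can simulate corrections along doubly exponentially many integer vectors. Patches do not change when all masses are rescaled, so we leave masses unnormalized. For a nonzero vector $u$, let $T_u$ be the orthogonal projection onto $u^\perp$. When $u$ is a group, this is an exact patch. We identify vectors that are scalar multiples of each other.

**Definition 5.1.** *Eliminating* a cell $e$ from a finite family of vectors $\mathcal A$ produces a family $\mathcal A'$ on the remaining cells. It consists of the $u\in\mathcal A$ with $u(e)=0$, together with the nonzero vectors $u-\frac{u(e)}{v(e)}v$ for $u,v\in\mathcal A$ with $v(e)\ne0$.

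**Lemma 5.1.** *Fix masses on the cells other than $e$, a finite trajectory of projections $T_w$ with $w\in\mathcal A'$, and $\eta>0$. Extend its points by zero at $e$. For all sufficiently large $\mu_e$, some finite trajectory of projections $T_u$ with $u\in\mathcal A$ starts at the same point and passes within $\eta$ of each of those points, in order.*

*Proof.* A vector inherited from $\mathcal A$ needs no simulation. Otherwise let $w=u-\frac{u(e)}{v(e)}v$. Alternating $T_u$ and $T_v$ converges to the orthogonal projection onto $\{u,v\}^\perp=\{w,v\}^\perp$.

Work in orthonormal coordinates and let $\mu_e\to\infty$. The line through $v$ tends to the coordinate axis of $e$, which is orthogonal to $w$. So on vectors that vanish at $e$, this projection tends to $T_w$. Choose $\mu_e$ large, and then use enough alternations for each step. Projections are nonexpansive, so the errors of the finitely many steps at most add. ∎

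Elimination can carry out arithmetic. We write a cell's name for its indicator vector, and say that a pair of cells $(a,b)$ *holds* $t$ if the family contains $a+tb$.

**Lemma 5.2.** *For each integer $r\ge0$ there are $5r+17$ groups from which successive eliminations leave two cells, holding every integer in $[-M^2,M^2]$, where $M=2^{2^r}$.*

*Proof.* Start with the groups $a$ and $a+b$, so that $(a,b)$ holds $0$ and $1$. A *gate* from $(a,b)$ adds four new cells $c,d,a',b'$ and five groups:
$$a+a'+c,\qquad a+d,\qquad a+c,\qquad b+d,\qquad b+b'.$$
Suppose $(a,b)$ holds $t_1,t_2,t_3$. Eliminating $a$ and then $b$ produces, up to sign,
$$a'+c+t_1d,\qquad d+t_2b',\qquad c+t_3b'.$$
Eliminating $d$ and then $c$ produces $a'-(t_1t_2+t_3)b'$. So $(a',b')$ holds $-(t_1t_2+t_3)$.

Chain $r+3$ gates. The groups of later gates vanish on the cells eliminated earlier, so they survive until they are needed. After one gate the current pair holds $0,-1,-2$. After two it holds every integer in $[-2,2]$. Each further gate takes the integers in $[-N,N]$ to a set containing the integers in $[-N^2,N^2]$. ∎

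**Theorem 5.1.** *Let $r\ge3$ and $M=2^{2^r}$. There are a finite distribution with $f^*\equiv1/2$, a list of $5r+17$ groups, an individual $b$, a model $f_0$ and a finite sequence of exact patches such that:*

1. *$\|f_0-f^*\|_\infty=1/(2M)$ and $f_0(b)=f^*(b)$.*
2. *Every patch strictly lowers the Brier score, and all forecasts stay in $[0,1]$.*
3. *There are $M/32$ times at which the forecast for $b$ is alternately below $0.1$ and above $0.9$.*

*In particular, $\Lambda(k)\ge2^{2^{k/5-O(1)}}$ as $k\to\infty$.*

*Proof.* Let $(a,b)$ be the final pair of Lemma 5.2, with masses $M^2$ and $1$. In the orthonormal coordinates $(Mz(a),z(b))$, the vector $a+tb$ becomes $(M,t)$. The lines orthogonal to these vectors, for $|t|\le M^2$, cut the plane into sectors of angle at most $2/M$. The vertical axis is one of these lines.

Start at $(1/2,0)$ in these coordinates, and repeatedly project onto the next line counterclockwise. A step through angle $\omega\le2/M$ multiplies the norm by $\cos\omega\ge1-\omega/M$. So after turning through a total angle $\Omega$, the norm is at least $\frac12(1-\Omega/M)$. The first $M/32$ visits to the vertical axis have $\Omega\le\pi M/32$. At these visits, $z(b)$ is alternately above $0.45$ and below $-0.45$.

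Now restore the eliminated cells in reverse order using Lemma 5.1. Give each a mass of at least $1$, and keep the total error below $0.05$. The result is a sequence of exact patches on the original groups. Discard those with $\Delta=0$. Since $\mu_b=1$, the error in $z(b)$ is also below $0.05$.

Make each cell a single point with a fair coin as its label, and let $f_0=1/2-z$ for the starting residual $z$. Throughout the sequence $\|z\|\le1/2$, and all masses are at least $1$. Hence $\|z\|_\infty\le1/2$, and all forecasts lie in $[0,1]$. Finally, normalize the masses. ∎

## 6 Conclusion

The fact that every contestation improves a model does little to determine where the model ends up. When groups are unrestricted, whoever raises the objections can choose among all models that are at least as accurate. When groups come from a fixed list, every individual has a limit on how much their forecast can be revised, whatever the distribution. That limit is doubly exponential in the length of the list. Our bounds place $\log\log\Lambda(k)$ between $\Omega(k)$ and $O(k\log k)$, and we leave the remaining logarithmic factor open.

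## A Missing Proof From Section 4

*Proof of Lemma 4.3.* We use a standard perturbation estimate. Suppose every product of $r\ge0$ consecutive matrices in a sequence has norm at most $K\beta^r$, and each matrix is changed by at most $\eta$ in norm. Expanding the new products shows that they have norm at most
$$\sum_i\binom ri K^{i+1}\eta^i\beta^{r-i}=K(\beta+K\eta)^r.$$

Order the cells by decreasing mass, and put $s_a=\sqrt{\mu_a}$ and $\Gamma=4jK^3$. Divide the cells into *tiers* by cutting wherever $s_a/s_{a+1}\ge\Gamma^2$. Define positive numbers $s'_a$ by setting $s'_a/s'_{a+1}=\Gamma$ at each cut, and $s'_a/s'_{a+1}=s_a/s_{a+1}$ elsewhere. Let $S$ and $S'$ be the corresponding diagonal matrices, and put
$$\hat A_i=SA_iS^{-1},\qquad\tilde A_i=S'A_iS'^{-1}.$$

The matrices $\hat A_i$ satisfy the decay hypothesis in the Euclidean operator norm. In particular, their entries are at most $K$ in absolute value. Compare the entries of $\hat A_i$ and $\tilde A_i$ in position $(a,b)$.

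- If $a$ and $b$ are in the same tier, the entries are equal.
- If $a$ is in a lighter tier, both are at most $K/\Gamma$ in absolute value, because the entries of $A_i$ are at most $K$.
- If $a$ is in a heavier tier, the entry of $\tilde A_i$ is at most $1/\Gamma$ times that of $\hat A_i$ in absolute value, and hence at most $K/\Gamma$.

Delete the entries of the second kind from $\hat A_i$. This changes it by at most $jK/\Gamma=1/(4K^2)$ in norm, and makes it block triangular. Products of $r$ consecutive such matrices therefore have norm at most $K(1-\frac3{4K})^r$.

The same bound holds for products of their block diagonal parts. Indeed, taking the block diagonal part is multiplicative on block triangular matrices, and it does not increase the norm.

Each $\tilde A_i$ is within $1/(4K^2)$ of the corresponding block diagonal part. So products of the $\tilde A_i$ have norm at most $K(1-\frac1{2K})^r$. Finally, the numbers $s'_a$ are within a factor $\Gamma^{2j}$ of one another, and so
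$$\|A_t\cdots A_{s+1}\|_{\infty\to\infty}\le\sqrt j\,\Gamma^{2j}K\big(1-\tfrac1{2K}\big)^{t-s}.\qquad∎$$
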